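# Limits of Moment-Selection Checks in Linear Structural Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Catherine, Ebrahimian, Fereydounian, Sraer and Thesmar (2024) assess robustness by re-estimating a model on subsets of $q$ optional moments and inspecting the histogram of estimates. We ask how far this check can be pushed when $2^q$ estimations are out of reach. We study linear models with a just-identified baseline and efficient weighting, in which the misfits of the optional moments have a covariance matrix with condition number at most $\kappa$. A known bound $B$, based on the $J$-statistic, limits the range of the estimates.

We prove three results. First, for $\kappa\ge2$, among problems whose range is at least $B/2$, the largest ratio of the range to the standard deviation of the histogram is $\exp\Theta(\kappa\log(1+q/\kappa))$. Second, for fixed small $\varepsilon$ and $16/\varepsilon^2\le\kappa\le q/128$, the range can reach $(1-\varepsilon)B$ while only $\exp\Theta((q/\kappa)\log\kappa)$ estimates move by more than $\varepsilon B$. This exponent has the smallest possible order. Third, for every $\varepsilon\in(0,1/2)$ there is a constant $\kappa$ at which it is NP-hard to distinguish a range below $\varepsilon B$ from a range above $(1-\varepsilon)B$. All our examples have a single parameter.

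## 1 Introduction

Structural estimates depend on which moments are targeted, and readers want to know by how much. Catherine et al. (2024), henceforth CEFST, make this question tractable by approximating the map from parameters to moments, so that each new estimation is almost free. In their corporate finance application, they add every subset of 10 optional moments to a baseline and plot the resulting estimates. They regard a parameter as robust when most estimates stay near the baseline.

Cheap estimation does not reduce the number of subsets. Their household finance application has 64 additional moments and examines 72 combinations. At that scale, a researcher can sample subsets, summarize the histogram, or search for an influential subset. Finding one settles the matter. This paper asks what can be concluded when none is found.

We consider the setting most favorable to the check. The moment function is linear and known exactly, the baseline just identifies the parameters, and each estimation uses efficient weights. Let $\hat\theta_S$ be the estimate of one parameter when the subset $S$ of the $q$ optional moments is added. Let Range be the difference between the largest and smallest estimates, and let Spread be their standard deviation. Two estimations suffice to compute a known bound:

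$$\mathrm{Range}\le B\equiv\sqrt{J\,(\sigma_\emptyset^2-\sigma_{\rm all}^2)}.$$

Here $J$ is the over-identification statistic for the full set of moments, and $\sigma_\emptyset$ and $\sigma_{\rm all}$ are the baseline and full-set standard errors. The question is how much further work can improve on $B$. The answer depends on the condition number $\kappa$ of the covariance matrix of the misfits of the optional moments.

In Section 4, we study the histogram. With uncorrelated misfits, $\mathrm{Range}\le2\sqrt q\,\mathrm{Spread}$. Correlation changes this relation. For $\kappa\ge2$ and $0<\delta\le1/2$, among problems with $\mathrm{Range}\ge\delta B$,

$$\sup\ \log\frac{\mathrm{Range}}{\mathrm{Spread}}\ \asymp\ N\log\Big(1+\frac qN\Big),\qquad N=\kappa\log\frac1\delta,$$

with absolute implied constants. When $q\ge\kappa^2$, the spread must therefore fall to $Bq^{-\Theta(\kappa)}$ before it guarantees even a halving of the bound. We also determine how rare the unstable estimates can be, up to constants in the exponent and over a range of $\kappa$.

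In Section 5, we allow any polynomial-time check. For each $\varepsilon\in(0,1/2)$ there is a constant $\kappa$ for which, unless P = NP, no such check can always distinguish $\mathrm{Range}\le\varepsilon B$ from $\mathrm{Range}\ge(1-\varepsilon)B$. In the worst case, the bound obtained from two estimations is thus the best that can be computed quickly. No improvement in approximating the moment function can change this.

Section 2 reviews related work, Section 3 sets up the problem, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related literature

Our benchmark bound is not new. Its geometry is the ellipsoid bound of Chamberlain and Leamer (1976). Andrews, Chen and Tecchio (2025) show that the $J$-statistic measures the range of estimates attainable by varying the weighting matrix at a given precision. We study the $2^q$ choices generated by including or excluding moments.

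The contrast between the range and the histogram recalls the debate on regression controls between extreme bounds (Leamer, 1983) and the distribution of estimates (Sala-i-Martin, 1997). More recently, Prallon (2026) compares the coefficients from a list of robustness checks through a formal test. We know of no earlier matching bounds that relate the histogram to the range.

Our paper also relates to work on the complexity of sensitivity analysis. Exact worst-case analysis of linear systems with interval data is NP-hard (Poljak and Rohn, 1993; Rohn and Kreinovich, 1995). Moitra and Rohatgi (2023) give conditional lower bounds for auditing least squares against dropped observations as the number of regressors grows. These results make it unsurprising that the exact range is hard to compute. Our contribution is that the hardness covers almost the whole interval $[0,B]$, with one parameter and a bounded condition number.

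Finally, the proofs borrow several tools. Leamer and Chamberlain (1976) express shrinkage estimates as weighted averages of subset estimates, and we use a complex version of that expansion. Series and parallel arrangements, and analytic continuation in the weights, are standard in the theory of composite materials (Milton, 2002). The decay argument for tridiagonal inverses is that of Demko, Moss and Smith (1984).

## 3 The setting and a benchmark bound

### 3.1 Description and notations

The empirical moments $m$ consist of $K$ baseline moments $m_0$ and $q$ optional moments $m_1,\dots,m_q$. Their covariance matrix $\Sigma$ is known and positive definite.

**Assumption 1.** *The following hold:*

*i. The moment function is linear: $f(\theta)=G\theta$ for $\theta\in\mathbb R^K$.*

*ii. The baseline block $G_0$ of $G$ is invertible.*

*iii. For each $S\subseteq[q]=\{1,\dots,q\}$, the minimum-distance estimate targets the baseline and the moments in $S$, weighted by the inverse of their covariance matrix.*

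A *problem* is a triple $(G,\Sigma,m)$ satisfying Assumption 1, together with one coordinate of $\theta$. The estimate of that coordinate is $\hat\theta_S$. Define

$$\mathrm{Range}=\max_S\hat\theta_S-\min_S\hat\theta_S,$$

and let Spread be the standard deviation of $\hat\theta_S$ when $S$ is uniform over the $2^q$ subsets. The data are held fixed throughout.

Let $r_i=m_i-G_iG_0^{-1}m_0$ be the *misfit* of moment $i$ at the baseline estimate. Let $V$ be the covariance matrix of $r$ implied by $\Sigma$, and let $c$ be the covariance of $r$ with $\hat\theta_\emptyset$. A problem has *condition number at most $\kappa$* if, in some choice of units for the optional moments, the eigenvalues of $V$ lie within a factor $\kappa$ of each other. The estimates do not depend on these units.

### 3.2 The $J$-statistic bound

**Proposition 1 (Known).** *Under Assumption 1,*

$$\hat\theta_S=\hat\theta_\emptyset-c_S^\top V_S^{-1}r_S,\qquad J=r^\top V^{-1}r,\qquad \sigma^2_\emptyset-\sigma^2_{\rm all}=c^\top V^{-1}c, \tag{1}$$

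*where $V_S$ is the principal submatrix of $V$ on $S$. Every $\hat\theta_S$ lies within $B/2$ of $(\hat\theta_\emptyset+\hat\theta_{[q]})/2$. Every triple $(V,c,r)$ with $V$ positive definite arises from a problem with $K=1$.*

*Proof.* See Appendix A.3. □

Rescaling $r$ multiplies $B$, Range and Spread by the same factor. Our examples are therefore compatible with any positive value of $J$. Adding moments never raises the standard error here, so CEFST's rule of discarding imprecise estimates removes none.

## 4 What a stable histogram ensures

A simple example shows how a histogram can mislead.

**Example 1.** Let $V$ be tridiagonal, with diagonal $(1+a,2,\dots,2,1+a)$ for some $a>0$ and adjacent entries $-1$. Let $c$ and $r$ be the first and last unit vectors. Omitting any moment disconnects the first coordinate from the last, so $\hat\theta_S=\hat\theta_\emptyset$ for every $S\ne[q]$. The entries of $V^{-1}r$ are proportional to $1+(i-1)a$, which gives $\mathrm{Range}=B/(1+(q-1)a)$. For $q=10$ and $a=0.01$, 1,023 of the 1,024 estimates coincide, yet the range exceeds $0.9B$.

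This example has two weaknesses. Its condition number grows with $q$, and anyone would think to try the full set of moments. We now fix the condition number. In the examples of Proposition 2 and Theorem 2, the full-set estimate also equals the baseline estimate.

### 4.1 The spread of the estimates

Let $H(q,\kappa,\delta)$ be the supremum of Range/Spread over problems with $q$ optional moments, condition number at most $\kappa$, and $\mathrm{Range}\ge\delta B>0$.

If $V=I$, then $\mathrm{Range}=\sum|c_ir_i|$ and $\mathrm{Spread}=\frac12(\sum c_i^2r_i^2)^{1/2}$. Hence $H(q,1,\delta)=2\sqrt q$, attained at $c=r=(1,\dots,1)$, where $\mathrm{Range}=B$. The following theorem treats correlated misfits.

**Theorem 1 (Range and spread).** *Let $q\ge1$, $\kappa\ge2$, $0<\delta\le1/2$ and $N=\kappa\log(1/\delta)$. There is an absolute constant $C$ such that*

$$\frac1C\,N\log\Big(1+\frac qN\Big)\ \le\ \log H(q,\kappa,\delta)\ \le\ C\,N\log\Big(1+\frac qN\Big).$$

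*The lower bound holds already for $K=1$.*

*Proof.* See Appendix A.5. □

The upper bound says that a sufficiently narrow histogram does control every subset. The lower bound says that the required width is extremely small. When $\kappa\ge q$, the ratio can be exponential in $q$, as it can for an arbitrary list of $2^q$ numbers.

The lower bound rests on an explicit family. Write

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\tau=\frac{\kappa-1}{\kappa+3}.$$

**Proposition 2.** *For $\kappa>1$ and integers $k,n\ge1$, there is a problem with $K=1$, $q=2kn+2$, condition number at most $\kappa$ and $\hat\theta_{[q]}=\hat\theta_\emptyset$, for which*

$$\mathrm{Range}\ge\rho\,\tau^kB>0,\qquad \frac{\mathrm{Range}}{\mathrm{Spread}}\ge\Big(\frac{\tau^2n}{3}\Big)^{k/2}.$$

*Proof.* See Appendix A.4. □

Intuitively, the misfit reaches the estimate through $k$ stages. Each stage has $n$ moments that act as complements and $n$ that act as substitutes. Under random selection, their effects cancel up to an error of order $n^{-1/2}$. Including all the complements and none of the substitutes loses only a fraction of order $1/\kappa$ per stage. One can therefore stack on the order of $\kappa$ stages while keeping a constant fraction of the range.

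### 4.2 The share of stable estimates

CEFST's criterion concerns the share of estimates near the baseline. Call $S$ *$\varepsilon$-unstable* if $|\hat\theta_S-\hat\theta_\emptyset|>\varepsilon B$.

**Theorem 2 (Number of unstable subsets).** *Let $0<\varepsilon\le1/8$, $\kappa\ge16/\varepsilon^2$ and $q\ge4$. Consider problems with condition number at most $\kappa$ and $\mathrm{Range}\ge(1-\varepsilon)B>0$.*

*i. Every such problem has at least $\frac12\binom{q}{\lfloor q/(128\kappa)\rfloor}$ subsets that are $\varepsilon$-unstable.*

*ii. Some such problem, with $K=1$ and $\hat\theta_{[q]}=\hat\theta_\emptyset$, has at most $4\sum_{j\le3q/(\varepsilon^2\kappa)}\binom qj$ of them.*

*Proof.* See Appendix A.6. □

For fixed $\varepsilon$ and $16/\varepsilon^2\le\kappa\le q/128$, both bounds are $\exp\Theta((q/\kappa)\log\kappa)$. Uniform sampling can thus need $2^{q(1-O(\log\kappa/\kappa))}$ draws to meet one unstable subset. When $\kappa>3q/\varepsilon^2$, at most four subsets are unstable in the example of part (ii).

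## 5 What any fast check ensures

The preceding examples defeat the histogram, but a researcher who inspected $V$ could find their influential subsets. We now allow any algorithm that sees the entire problem.

**Theorem 3 (Hardness of improving the bound).** *Consider problems with $K=1$, $B>0$ and rational data.*

*i. For every $\varepsilon\in(0,1/2)$, there is a constant $\kappa=O(\varepsilon^{-4}\log^4(1/\varepsilon))$ such that it is NP-hard to distinguish $\mathrm{Range}\ge(1-\varepsilon)B$ from $\mathrm{Range}\le\varepsilon B$ among problems with condition number at most $\kappa$.*

*ii. It is NP-hard to distinguish $\mathrm{Range}\ge B/2$ from $\mathrm{Range}\le B/q$ among problems with condition number $O(\log^4q)$.*

*Proof.* See Appendix A.7. □

Suppose a polynomial-time check always reports a valid upper bound on the range. Unless P = NP, it must report at least $(1-\varepsilon)B$ on some problems whose true range is at most $\varepsilon B$.

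Part (ii) can be read in standard errors. Its instances can be scaled so that $J\le q$, which is the mean of $J$ under correct specification. It is then hard to tell whether all estimates agree to within $q^{-1/2}$ baseline standard errors, or two of them differ by a constant times $\sqrt q$ standard errors.

## 6 Conclusion

Fast re-estimation can reveal that an estimate depends on the choice of moments. Certifying that it does not is harder, even in a linear model with one parameter and efficient weights. A histogram improves on the $J$-statistic bound only to the extent given by Theorem 1. Unless P = NP, no fast check improves on that bound in the worst case.

These results do not question the empirical findings of CEFST, who enumerate all subsets of their 10 optional moments and find instability. Our lower bounds apply to any class of models that contains the linear ones, while the positive guarantees are proved only for linear models. We have not determined the best constants in the exponents.

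## Appendix A: Proofs

### A.1 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $e_i$ for unit vectors, and $\triangle$ for symmetric difference. The symbols $C_1,C_2,\dots$ denote absolute positive constants. We use the following facts.

1. **Gaussian forms.** A positive definite quadratic form $Q$ defines a Gaussian vector with density proportional to $e^{-Q/2}$. A linear functional $\ell$ has variance $\max_{\xi\ne0}\ell(\xi)^2/Q(\xi)$. The image of the vector under a surjective linear map is Gaussian, and its form is the minimum of $Q$ over each fiber.

2. **Three circles.** Suppose $\varphi$ is holomorphic near the closed unit disc, with $|\varphi|\le M_1$ on $|\zeta|=1$ and $|\varphi|\le M_\lambda$ on $|\zeta|=\lambda$. For $\lambda<x<1$, we have $|\varphi(x)|\le M_1(M_\lambda/M_1)^{\log x/\log\lambda}$.

3. **Chebyshev polynomials.** For $0<a<2$ and $k\ge1$, some polynomial $\pi$ of degree $k$ has $\pi(0)=1$ and $|\pi|\le2e^{-k\sqrt{2a}}$ on $[a,2]$.

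4. **Gap satisfiability (Feige, 1998).** Consider formulas in which each clause has three literals on distinct variables and each variable occurs in exactly five clauses. For some $\varepsilon_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses.

5. **Padding.** Adding a moment with $c_i=r_i=0$, whose misfit is uncorrelated with the others, preserves $B$, Range, Spread and the bound on the condition number.

6. **An identity.** For $a>0$, expanding both sides gives
$$\frac{(X-X')^2}{2a}+\frac{a(X+X')^2}{2}+X'^2=X^2+\frac{(1+a)^2}{2a}\Big(X'-\frac{1-a}{1+a}X\Big)^2. \tag{A.1}$$

When $B>0$, let $u$ and $z$ be the unit vectors in the directions of $V^{-1/2}c$ and $V^{-1/2}r$. Let $P_S$ be the orthogonal projection onto the span of $\{V^{1/2}e_i:i\in S\}$. Its kernel is spanned by $\{V^{-1/2}e_i:i\notin S\}$. Define

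$$F(S)=u^\top(2P_S-I)z\in[-1,1].$$

### A.2 Intermediate Proof Steps

The first lemma turns a family of quadratic forms into a problem. We call each term $\ell_i^2$ below a *switch*: including moment $i$ multiplies it by $\kappa$.

**Lemma A.1.** *Let $\kappa>1$, let $U,Z,\ell_1,\dots,\ell_{q-2}$ be linear functionals, and let $Q^0$ be a positive semidefinite form. Suppose that, for each $T\subseteq[q-2]$,*

$$Q_T=U^2+Z^2+Q^0+\sum_i\kappa^{\mathbf 1[i\in T]}\ell_i^2$$

*is positive definite. Let $\Gamma(T)$ be the covariance of $U$ and $Z$ under $Q_T$. Then there is a problem with $K=1$, condition number at most $\kappa$, $c^\top V^{-1}c\le1$ and $J\le1$, such that*

$$\hat\theta_S-\hat\theta_\emptyset=\rho\,\big(\mathbf 1[q-1\in S]-\mathbf 1[q\in S]\big)\,\Gamma(S\cap[q-2]). \tag{A.2}$$

*In particular, $B\le1$, $\hat\theta_{[q]}=\hat\theta_\emptyset$, $\mathrm{Range}=2\rho\max|\Gamma|$, and $\mathrm{Spread}^2=\frac{\rho^2}{2}\mathbb E\,\Gamma(T)^2$ for uniform $T$.*

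*Proof.* Add a new coordinate $Y$, replace the term $Z^2$ by $Y^2$, and add the switches

$$\ell_{q-1}^2=\frac{(Z-Y)^2}{2\sqrt\kappa},\qquad \ell_q^2=\frac{(Z+Y)^2}{2\sqrt\kappa}.$$

This gives positive definite forms $\tilde Q_S$ for $S\subseteq[q]$.

If $S$ contains both or neither of $q-1$ and $q$, then $Y$ is independent of $U$. Otherwise, (A.1) with $a=\kappa^{-1/2}$ shows that $\tilde Q_S$ equals $Q_{S\cap[q-2]}$ plus a positive multiple of $(Y\mp\rho Z)^2$. In every case, $\mathrm{Cov}_S(U,Y)$ equals the right side of (A.2).

Identify forms with matrices and functionals with vectors. Let $L$ have rows $\ell_i^\top$, so that $\tilde Q_S=\tilde Q_\emptyset+(\kappa-1)L_S^\top L_S$. Set

$$V=\frac{I}{\kappa-1}+L\tilde Q_\emptyset^{-1}L^\top,\qquad c=L\tilde Q_\emptyset^{-1}U,\qquad r=L\tilde Q_\emptyset^{-1}Y.$$

Since $\tilde Q_\emptyset\succeq L^\top L$, the eigenvalues of $V$ lie in $[\frac1{\kappa-1},\frac\kappa{\kappa-1}]$. The Woodbury identity gives

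$$\mathrm{Cov}_S(U,Y)=\mathrm{Cov}_\emptyset(U,Y)-c_S^\top V_S^{-1}r_S.$$

As $\mathrm{Cov}_\emptyset(U,Y)=0$, Proposition 1 yields (A.2). The same identity gives $c^\top V^{-1}c=\mathrm{Var}_\emptyset U-\mathrm{Var}_{[q]}U$. This is at most 1 because $\tilde Q_\emptyset\ge U^2$. Likewise, $r^\top V^{-1}r\le1$. □

The second lemma extends $F$ to complex inclusion decisions. Let $D_S$ be the diagonal matrix with entries $+1$ on $S$ and $-1$ elsewhere.

**Lemma A.2.** *Suppose $B>0$ and the eigenvalues of $V$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Let $R^2=2/(1+\rho^2)$. There are functions $\Phi$ and $\Delta$, holomorphic near the set of complex diagonal matrices $D$ with $\|D\|\le R$, such that on this set:*

*i. $\Phi(D_S)=F(S)$ and $|\Phi|\le3$.*

*ii. $\Delta$ has no zeros, and both $\Delta$ and $\Delta\Phi$ are affine in each diagonal entry.*

*iii. $0<\Delta(D_{S\triangle T})\le\kappa^{|T|/2}\Delta(D_S)$ for all $S,T$.*

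*Proof.* Let $A=(V-I)(V+I)^{-1}$ and $\Omega=(I-A^2)^{1/2}$. Then $\|A\|\le\rho$ and $V^{\pm1/2}=\Omega^{-1}(I\pm A)$. Since $\rho R<1$, we may define

$$\mathcal R(D)=A+\Omega D(I+AD)^{-1}\Omega,\qquad\Phi(D)=u^\top\mathcal R(D)z,\qquad\Delta(D)=\det(I+AD)\neq0.$$

i. Direct multiplication gives $\mathcal R(D)\,\Omega^{-1}(I+AD)=\Omega^{-1}(A+D)$. Hence $\mathcal R(D_S)$ fixes $V^{1/2}e_i$ for $i\in S$ and negates $V^{-1/2}e_i$ for $i\notin S$. It therefore equals $2P_S-I$.

For the bound, put $y=(I+AD)^{-1}\Omega z$, $p=Dy$ and $w=\mathcal R(D)z$. Then $w=Az+\Omega p$ and $y=\Omega z-Ap$. The map $(z,p)\mapsto(w,y)$ is unitary, so $\|w\|^2+\|y\|^2=1+\|p\|^2$. Using $\|y\|\ge\|p\|/R$,

$$\|w\|^2-1\le\tfrac12(1-\rho^2)\|p\|^2\le\tfrac12\|\Omega p\|^2\le\tfrac12(\|w\|+1)^2.$$

Dividing by $\|w\|+1$ gives $\|w\|\le3$.

ii. For any matrix $M$, $\det(I+MD)$ is affine in each diagonal entry of $D$. The matrix determinant lemma gives

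$$\Delta\Phi=(u^\top Az-1)\Delta+\det\big(I+(A+\Omega zu^\top\Omega)D\big).$$

iii. We have $\Delta(D_S)=\det(I-A)\det V_S$. Adding one index multiplies $\det V_S$ by a Schur complement, which lies in $[\kappa^{-1/2},\kappa^{1/2}]$. □

### A.3 Proof of Proposition 1

*Proof.* An invertible linear change of the targeted moments leaves the efficient criterion unchanged. Replace them by $(G_0^{-1}m_0,r_S)$, whose model values are $(\theta,0)$. Completing the square in $\theta$ gives the estimate in (1), with minimized criterion $r_S^\top V_S^{-1}r_S$. The estimate has variance $\sigma_\emptyset^2-c_S^\top V_S^{-1}c_S$.

If $B=0$, all estimates coincide. Otherwise, $c_S^\top V_S^{-1}r_S=B\,u^\top P_Sz$, so

$$\hat\theta_S=\tfrac12(\hat\theta_\emptyset+\hat\theta_{[q]})-\tfrac B2F(S), \tag{A.3}$$

and $|F|\le1$ gives the bound.

For the last claim, let every model moment equal the scalar $\theta$. Take $m_0=0$ and $m_i=r_i$. Choose $\Sigma$ so that $(m_0,r)$ has covariance blocks $\sigma_\emptyset^2$, $c$ and $V$, with any $\sigma_\emptyset^2>c^\top V^{-1}c$. □

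### A.4 Proof of Proposition 2

*Proof.* **Step 1. Building the stages.** Use coordinates $X_0$ and $\xi_{tj}$ for $1\le t\le k$ and $1\le j\le n$. Put $X_t=X_{t-1}-\sum_j\xi_{tj}$, $U=X_0$, $Z=X_k$ and $Q^0=0$. For each $(t,j)$, introduce two switches:

$$\frac{n(\kappa+1)}{4\kappa}\,\xi_{tj}^2\qquad\text{and}\qquad\frac{(X_{t-1}+X_t)^2}{n(\kappa+1)}.$$

The resulting forms are positive definite. By Fact 1, the form of $(X_0,\dots,X_k)$ is

$$X_0^2+X_k^2+\sum_{t=1}^k\Big[\frac{(X_{t-1}-X_t)^2}{2a_t}+\frac{b_t(X_{t-1}+X_t)^2}{2}\Big].$$

Here $a_t$ is an average over the $n$ switches of the first type in stage $t$. Each contributes $\frac2{\kappa+1}$ if included and $\frac{2\kappa}{\kappa+1}$ if excluded. The number $b_t$ is the corresponding average over the second type, with the two values exchanged.

**Step 2. An influential subset.** Include exactly the switches of the first type, so that $a_t=b_t=2/(\kappa+1)$. Applying (A.1) for $t=k,\dots,1$ turns the form into $2X_0^2$ plus positive multiples of $(X_t-\tau X_{t-1})^2$. Thus $\Gamma=\tau^k/2$, and Lemma A.1 gives $\mathrm{Range}\ge\rho\tau^k\ge\rho\tau^kB$.

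**Step 3. A random subset.** For any subset, complete the squares in the order $X_k,\dots,X_1$. This gives $\Gamma=\mathrm{Var}(X_0)\prod_tg_t$, where

$$g_t=\frac{1/a_t-b_t}{1/a_t+b_t+2d_t}$$

and $d_t\ge0$ is the coefficient of $X_t^2$ left by the later stages. Hence $|g_t|\le|1-a_tb_t|$. Also, $\mathrm{Var}(X_0)\le1$.

Under uniform selection, the $a_t$ and $b_t$ are independent, with mean 1 and variance at most $1/n$. Therefore

$$\mathbb E\,\Gamma^2\le\big((1+1/n)^2-1\big)^k\le(3/n)^k.$$

Lemma A.1 gives $\mathrm{Spread}\le\rho(3/n)^{k/2}$, which completes the proof. □

### A.5 Proof of Theorem 1

*Proof.* Write $\Psi=N\log(1+q/N)$. Note that $N\ge1$, $\Psi\le q$ and $\Psi\ge\min(N,q)\log2$.

For the upper bound, take a problem in the definition of $H$ and choose units as in Lemma A.2. Let $s=\mathrm{Spread}/B$, and let $\bar F$ be the mean of $F$. By (A.3), $\mathbb E|F-\bar F|\le2s$, and some $S^*$ satisfies $|F(S^*)-\bar F|\ge\delta$.

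**Step 1. Joining every subset to $S^*$.** Let

$$\mu(\zeta)=\frac{1-R\zeta}{1-\zeta/R},\qquad x=\frac{2}{R+1/R}.$$

Then $|\mu|\le R$ on the closed unit disc, $\mu(0)=1$ and $\mu(x)=-1$. Since $1<R\le\sqrt2$, we have $1<1/x<1.07$.

Let $D_S(\zeta)$ be $D_S$ with its entries on $S\triangle S^*$ multiplied by $\mu(\zeta)$. Define

$$\varphi_S(\zeta)=\Phi(D_S(\zeta))-\bar F,\qquad\varphi=2^{-q}\sum_S\varphi_S.$$

Then $|\varphi|\le4$ on the disc. Since $D_S(x)=D_{S^*}$ for every $S$, we also have $|\varphi(x)|\ge\delta$.

**Step 2. Bounding $\varphi$ on a small circle.** Fix $S$, let $j=|S\triangle S^*|$, and put $\Pi(\zeta)=(1-\zeta/R)^j\Delta(D_S(\zeta))$. By Lemma A.2(ii), $\Pi$ is a polynomial of degree at most $q$ with no zeros in the closed unit disc. Factoring it gives

$$|\Pi(\zeta)|\ge(1-|\zeta|)^q\Delta(D_S).$$

Now interpolate $\Delta\cdot(\Phi-\bar F)$ affinely in each of the $j$ varying entries, with weights $(1\pm\mu)/2$. This yields

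$$\Pi(\zeta)\varphi_S(\zeta)=\sum_{T\subseteq S\triangle S^*}\Big(1-\frac\zeta x\Big)^{j-|T|}\Big(\frac{R-1/R}{2}\zeta\Big)^{|T|}\Delta(D_{S\triangle T})\big(F(S\triangle T)-\bar F\big).$$

Since $1-\rho^2=4\sqrt\kappa/(\sqrt\kappa+1)^2\le4/\sqrt\kappa$,

$$\sqrt\kappa\,\frac{R-1/R}{2}=\frac{\sqrt\kappa\,R(1-\rho^2)}4\le\sqrt2.$$

For $|\zeta|=\lambda\le1/2$, Lemma A.2(iii) therefore gives

$$|\varphi_S(\zeta)|\le(1-\lambda)^{-q}\sum_{T\subseteq[q]}(1+1.07\lambda)^{q-|T|}(\sqrt2\lambda)^{|T|}\,|F(S\triangle T)-\bar F|.$$

The coefficients no longer depend on $S$, and $S\triangle T$ is uniform when $S$ is. Averaging over $S$,

$$|\varphi(\zeta)|\le2s\Big(\frac{1+2.5\lambda}{1-\lambda}\Big)^q\le2s\,e^{4q\lambda}.$$

**Step 3. Proving the upper bound.** We have

$$1-x^2=\Big(\frac{1-\rho^2}{3+\rho^2}\Big)^2\ge\frac1{16\kappa},$$

so $\log(1/x)\ge1/(32\kappa)$. Fact 2 gives $\delta\le4(se^{4q\lambda})^{\log x/\log\lambda}$, and hence

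$$\log\frac1s\le4q\lambda+32\kappa\log\frac1\lambda\,\log\frac4\delta. \tag{A.4}$$

If $q\ge N$, take $\lambda=N/(N+q)$ and use $\log(4/\delta)\le3\log(1/\delta)$. Then (A.4) is at most $4N+96\Psi\le102\Psi$. This suffices because $\mathrm{Range}/\mathrm{Spread}\le1/s$.

If $q<N$, the two extreme estimates alone give $\mathrm{Spread}^2\ge2^{-q-1}\mathrm{Range}^2$. Thus $\log(\mathrm{Range}/\mathrm{Spread})\le q\log2\le\Psi$.

**Step 4. Proving the lower bound.** If $\min(N,q)\le10^5$, then $\Psi\le2\cdot10^5\log(2\sqrt q)$. The example with $V=I$ in Section 4.1 suffices.

Otherwise, apply Proposition 2 and padding, with

$$k=\lfloor10^{-5}\min(N,q)\rfloor,\qquad n=\Big\lfloor\frac{q-2}{2k}\Big\rfloor\ge\frac q{3k}.$$

For $\kappa\ge2$, we have $\log(1/\rho)\le7/\sqrt\kappa$ and $\log(1/\tau)\le8/\kappa$. Moreover, $\sqrt\kappa\log(1/\delta)\ge\sqrt{N\log2}\ge14$ and $k\le N/16$. Together these give $\rho\tau^k\ge\delta$, so the problem qualifies.

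Since $\tau\ge1/5$ and $q/k\ge10^5$,

$$\log H\ge\frac k2\log\frac{q}{225k}\ge\frac k4\log\Big(1+\frac qk\Big).$$

Finally, $\min(N,q)/(2\cdot10^5)\le k\le\min(N,q)$, so the last expression is at least an absolute multiple of $\Psi$. □

### A.6 Proof of Theorem 2

*Proof.* i. Choose units in which the eigenvalues of $V$ are within a factor $\kappa$. Some $S^*$ has $|\hat\theta_{S^*}-\hat\theta_\emptyset|\ge B/4$. Let $S=S^*\triangle T$, where $T$ is uniform among sets of size $j=\lfloor q/(128\kappa)\rfloor$. Put $z_1=P_{S^*}z$ and $z_2=z-z_1$.

Write $z_1=V^{1/2}\alpha$ with $\alpha$ supported on $S^*$. Deleting the coefficients in $T$ leaves a vector in the range of $P_S$. Hence

$$\mathbb E\|(I-P_S)z_1\|^2\le\|V\|\,\mathbb E\sum_{i\in T}\alpha_i^2\le\frac{\kappa j}q\|z_1\|^2.$$

The same argument with $V^{-1/2}$ and complementary sets gives $\mathbb E\|P_Sz_2\|^2\le(\kappa j/q)\|z_2\|^2$.

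The vector $P_Sz-P_{S^*}z$ is the difference of the orthogonal vectors $P_Sz_2$ and $(I-P_S)z_1$. Therefore

$$\mathbb E(\hat\theta_S-\hat\theta_{S^*})^2\le B^2\kappa j/q\le B^2/128.$$

By Markov's inequality, at least half of the sets $T$ give $|\hat\theta_S-\hat\theta_{S^*}|<B/8$. Each of these subsets $S$ is $\varepsilon$-unstable.

ii. Let $n=\lfloor(q-2)/2\rfloor$ and $\eta=\varepsilon/2$. Use coordinates $U,\xi_1,\dots,\xi_n$, with $Z=U-\sum_i\xi_i$ and $Q^0=0$. Take the $n$ switches $\frac n{\eta\kappa}\xi_i^2$ and $n$ copies of the switch $\frac\eta nU^2$.

Suppose $j_1$ switches of the first type are excluded and $j_2$ of the second type are included. The form of $(U,Z)$ is then $U^2+Z^2+(U-Z)^2/a+bU^2$, where

$$a=\eta\Big(1+\frac{(\kappa-1)j_1}n\Big),\qquad b=\eta\Big(1+\frac{(\kappa-1)j_2}n\Big).$$

Inverting this $2\times2$ form gives

$$\Gamma=\frac1{1+(1+a)(1+b)}.$$

At $j_1=j_2=0$, we have $2\Gamma\ge1-\eta$. Also, $\rho\ge1-2/\sqrt\kappa\ge1-\eta$. By Lemma A.1, $1-\varepsilon\le\mathrm{Range}\le B\le1$.

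An unstable subset must have $\Gamma>\varepsilon/2$, and hence $a+b<2/\varepsilon$. This forces

$$j_1+j_2\le\frac{4n}{\varepsilon^2(\kappa-1)}\le\frac{3q}{\varepsilon^2\kappa}.$$

By (A.2), there are two possible choices for the two moments added in Lemma A.1. There are at most two choices for a padding moment, which is needed when $q$ is odd. The count follows. □

### A.7 Proof of Theorem 3

*Proof.* **Step 1. From clauses to equations.** Take a formula as in Fact 4, with $p$ clauses. For each clause, introduce two slack variables and require the sum of its literals to equal one plus the sum of the slacks. This gives an integer system $My=b$ with $p$ equations and $n=13p/5$ variables.

The entries of $M$ lie in $\{0,\pm1\}$, with at most five nonzero entries in each row and column. Thus $\|M\|\le5$. Each column sum $w_i$ is odd, so $1\le|w_i|\le5$.

If the formula is satisfiable, the system has a solution in $\{0,1\}^n$. In the other case of Fact 4, every vector in $\{0,1\}^n$ violates at least $\varepsilon_0p$ equations.

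**Step 2. Building the stages.** Fix $k\ge1$ and a rational $0<\eta\le1/(84k)$, and let $\kappa=\eta^{-2}$. Use coordinates $X_0$ and $y^1,\dots,y^k\in\mathbb R^n$. Put

$$X_t=X_{t-1}+\tfrac1p\mathbf 1^\top(My^t-bX_{t-1}),\qquad U=X_0,\qquad Z=X_k.$$

Apply Lemma A.1 to the form $U^2+Z^2+\sum_tE_t(X_{t-1},y^t)$, where

$$E_t(X,y)=\frac1p\Big[\|My-bX\|^2+\sum_{i=1}^n\big(\lambda_{ti}\,y_i^2+\lambda'_{ti}(y_i-X)^2\big)\Big].$$

Each weight $\lambda_{ti}$ or $\lambda'_{ti}$ belongs to its own switch. It equals $\eta$ when that moment is excluded and $1/\eta$ when it is included. The forms are positive definite, and $q=2kn+2$.

Each $\ell_i$ is a rational functional times the square root of a rational number. Removing that factor only changes the units of moment $i$. In the new units, $V$, $c$ and $r$ are rational and computable in polynomial time. We take $\sigma_\emptyset^2=2$.

**Step 3. The satisfiable case.** Let $x\in\{0,1\}^n$ solve $Mx=b$. In every stage, include for each $i$ only the switch on $(y_i-x_iX)^2$. By Cauchy–Schwarz and $\|w\|^2\le75p$,

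$$(X_t-X_{t-1})^2=\frac{\big(w^\top(y^t-xX_{t-1})\big)^2}{p^2}\le75\eta\,E_t.$$

Thus $(Z-U)^2\le75k\eta\sum_tE_t$, and Fact 1 gives $\mathrm{Var}(Z-U)\le75k\eta$.

At $X_0=1$ and $y^t=x$ for all $t$, every $X_t$ equals 1 and the total form is at most $2+3k\eta$. Hence $\mathrm{Var}(U+Z)\ge4/(2+3k\eta)\ge2-3k\eta$.

It follows that $\Gamma\ge\frac12-20k\eta$. Since $\rho\ge1-2\eta$,

$$\mathrm{Range}\ge1-42k\eta. \tag{A.5}$$

**Step 4. One stage in the unsatisfiable case.** Fix any subset of moments and any stage. Minimize $E_t(X,y)$ over $y$, given the next state $X'$. The result is a positive definite form, which we write as

$$\bar E(X,X')=hX^2+\gamma(X'-gX)^2.$$

Its diagonal coefficients are $\alpha=h+\gamma g^2$ and $\gamma$. We claim that

$$\alpha/h\le C_1/\eta. \tag{A.6}$$

First, Cauchy–Schwarz gives $\bar E\ge(X'-X)^2$. Evaluating at $(1,g)$ shows that $(g-1)^2\le h$, so

$$\alpha/h\le1+2\gamma(1+1/h). \tag{A.7}$$

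Second, $h=\min_yE_t(1,y)\ge\eta/2$, because $y_i^2+(y_i-1)^2\ge1/2$ and $n\ge p$.

Third, for a nonempty set $\mathcal I$ of variables, take $X=0$, with $y_i=\mathrm{sign}(w_i)$ on $\mathcal I$ and $y_i=0$ elsewhere. This gives $X'\ge|\mathcal I|/p$, and therefore

$$\gamma\le\Big(25+\max_{i\in\mathcal I}(\lambda_{ti}+\lambda'_{ti})\Big)\frac p{|\mathcal I|}. \tag{A.8}$$

Taking all the variables shows that $\gamma\le27/\eta$.

Call a variable *free* if both of its switches are excluded. If at least $\varepsilon_0p/10$ variables are free, applying (A.8) to them gives $\gamma\le270/\varepsilon_0$. Then (A.6) follows from (A.7) and $h\ge\eta/2$.

Suppose instead that fewer variables are free. Given $y$, let $x\in\{0,1\}^n$ be a nearest vector. At least $\varepsilon_0p/2$ equations are violated by $x$ and contain no free variable. For each such equation $j$, integrality and Cauchy–Schwarz give

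$$\frac16\le(My-b)_j^2+\sum_{i:M_{ji}\ne0}(y_i-x_i)^2.$$

A variable that is not free satisfies $(y_i-x_i)^2\le\lambda_{ti}y_i^2+\lambda'_{ti}(y_i-1)^2$, and it occurs in at most five equations. Summing over $j$ gives $\varepsilon_0p/12\le5p\,E_t(1,y)$. Hence $h\ge\varepsilon_0/60$, and (A.6) follows from (A.7) and $\gamma\le27/\eta$.

**Step 5. Combining the stages.** Rescaled to have unit diagonal, the matrix of $\bar E$ has trace 2 and determinant $h/\alpha$. By (A.6), its eigenvalues lie in $[a,2]$, where $a=\eta/(2C_1)$.

By Fact 1, the form of $(X_0,\dots,X_k)$ is the sum of the $k$ forms $\bar E$ and $X_0^2+X_k^2$. Each summand lies between $a$ and 2 times its diagonal part, so the sum does too. Let $\mathcal T$ be the matrix of the sum, rescaled to have unit diagonal. It is tridiagonal, with eigenvalues in $[a,2]$. The two end entries of the original diagonal are at least 1, so $|\Gamma|\le|(\mathcal T^{-1})_{0k}|$.

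Take $\pi$ from Fact 3. The matrix $(I-\pi(\mathcal T))\mathcal T^{-1}$ is a polynomial of degree $k-1$ in $\mathcal T$, so its $(0,k)$ entry vanishes. Thus

$$|\Gamma|\le\|\pi(\mathcal T)\mathcal T^{-1}\|\le\frac2a\,e^{-k\sqrt{2a}}.$$

This holds for every subset, and therefore

$$\mathrm{Range}\le\frac{8C_1}{\eta}\exp\big(-k\sqrt{\eta/C_1}\big). \tag{A.9}$$

**Step 6. Choosing the parameters.** Given rational $\varepsilon,\varepsilon'\in(0,1/2]$, set

$$k=\Big\lceil\frac{C_2}{\varepsilon}\log^2\frac1{\varepsilon\varepsilon'}\Big\rceil,\qquad\eta=\frac{\varepsilon}{42k}.$$

Then $\kappa=O(\varepsilon^{-4}\log^4(1/(\varepsilon\varepsilon')))$.

In the satisfiable case, (A.5) gives $\mathrm{Range}\ge1-\varepsilon\ge(1-\varepsilon)B$. In particular, $B\ge1/2$. In the other case, (A.9) gives $\mathrm{Range}\le\varepsilon'/2$ once $C_2$ is large enough. This is at most $\varepsilon'B$ whenever $B\ge1/2$.

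The reduction computes $B^2$. If $B<1/2$, the formula is unsatisfiable, and the reduction instead outputs $V=I$, $c=e_1$ and $r=e_2$. That problem has $B=1$ and $\mathrm{Range}=0$.

Part (i) follows with $\varepsilon'=\varepsilon$, after decreasing $\varepsilon$ slightly to a rational number if needed. For part (ii), take $\varepsilon=1/2$ and $\varepsilon'=n^{-2}$. Then $q=O(n\log^2n)$, so $\varepsilon'\le1/q$ for large $n$, and $\kappa=O(\log^4q)$. Multiplying $r$ by $\lfloor\sqrt q\rfloor$ gives the statement in standard errors that follows the theorem. □
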